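\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Scal}{\mathrm{Scal}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wt}[1]{\langle #1\rangle}

\begin{document}
\title[The regularity threshold for coarse Ricci]{The sharp regularity threshold for weak convergence of coarse Ricci curvature on submanifolds of Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

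\begin{abstract}
Ache and Warren recovered the Ricci curvature of a smooth closed submanifold $\Sigma^d\subset\R^N$ as the limit of a coarse Ricci curvature $\Ric_t$ built from the ambient Gaussian kernel. We show that for convergence in the sense of distributions the critical regularity is $C^{1,1/2}$. On every closed $C^{1,\alpha}$ submanifold with $1/2<\alpha<1$, $\Ric_t$ converges to the intrinsic Ricci curvature at the rate $t^{\alpha-1/2}$. In contrast, every smooth closed Riemannian manifold has a $C^{1,1/2}$ isometric embedding in some Euclidean space with $\Ric_t\ge1$ everywhere along a sequence $t\to0$. The same threshold governs all estimators based on $n$ uniform samples. Under a fixed, sufficiently large $C^{1,\alpha}$ bound with $1/2<\alpha<1$ and $d\ge2$, the minimax rate for scalar curvature in the dual Lipschitz norm is $n^{-(2\alpha-1)/d}$, up to a logarithm. For $\alpha=1/2$ and $d\ge3$, not even the total scalar curvature has a uniformly consistent estimator.
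\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Belkin and Niyogi \cite{BN} proved that the Laplacian of a smooth closed submanifold $\Sigma^d\subset\R^N$ is the limit of integral operators $L_t$ whose kernel is the ambient Gaussian of variance $t$. In \cite{AW}, Ache and Warren evaluated the iterated Carr\'e du Champ of $L_t$ on linear functions. They showed that the resulting \emph{coarse Ricci curvature} $\Ric_t$ converges to the Ricci curvature at the rate $t^{1/2}$, with a constant that depends on two derivatives of the second fundamental form. In \cite{AW2} they used this to estimate Ricci curvature from a point cloud, and pointed out that the method never approximates a derivative of the metric. This raises two questions. How many derivatives does the method really need? And how many does \emph{any} method need in order to learn intrinsic curvature from a point cloud?

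The literature suggests that the answer is at least two. The consistency results for Ollivier's curvature in \cite{GW} and for volume-based scalar curvature in \cite{HB} concern smooth manifolds. Aamari and Levrard \cite{AL} found the minimax rates, up to logarithms, for the second fundamental form of $C^k$ submanifolds with $k\ge3$. They also showed that it cannot be estimated uniformly when $k=2$. The stability theory of curvature measures \cite{CCLT,CC} reaches certain singular sets through their offsets, with bounds that involve the radius or the total curvature of the offset. A $C^{1,\alpha}$ submanifold with $\alpha<1$ may have reach zero and no second fundamental form at any point. In graph coordinates its metric is only H\"older continuous.

We show that if curvature is understood as a distribution, the answer to both questions is one and a half. For $\alpha>1/2$, the coarse Ricci curvature of a closed $C^{1,\alpha}$ submanifold converges weakly to its intrinsic Ricci curvature. So does the sample version, for uniform samples and suitable bandwidths. This is enough to characterize synthetic Ricci lower bounds. It also suffices to approximate the spectrum of the Hodge Laplacian on 1-forms through the Weitzenb\"ock formula, the application that motivated \cite{AW2}. At $\alpha=1/2$ convergence fails: any smooth closed manifold, even a hyperbolic one, can be embedded isometrically so that it looks positively curved at a sequence of scales tending to zero. In dimension $d\ge3$, no other estimator is uniformly consistent under a large $C^{1,1/2}$ bound, even for the total scalar curvature.

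The expansions of \cite{AW} are not available here. The kernel differs from a flat Gaussian by a rough relative error of size $t^{\alpha}$, and the definition of $\Ric_t$ divides this error by $t$. The resulting pointwise bound $|\Ric_t|\le Ct^{\alpha-1}$ diverges, so convergence has to come from cancellation. We find it in two steps. First, the odd-cancellation of \cite{AW} can be applied around the midpoint of a two-step path. This shows that linear functions almost annihilate \emph{arbitrary} rough functions in the iterated Carr\'e du Champ. Second, this allows us to replace the linear functions, whose gradients are only $C^\alpha$, by harmonic coordinates. An integration by parts then moves one derivative onto the test function, and leaves an error $t^{\alpha-1/2}$.

The exponent $1/2$ has a history in the theory of isometric embeddings. It appears in Borisov's work on parallel translation \cite{Bo}. De Lellis and Inauen \cite{DI} showed that it is critical for the ambient connection to induce the Levi-Civita connection of a given $C^2$ metric, in analogy with Onsager's conjecture. The principle that a $C^{1,\alpha}$ embedding disturbs lengths only at order $2\alpha$ underlies the work of K\"all\'en \cite{Ka} and of Conti, De Lellis and Sz\'ekelyhidi \cite{CDS}, and we use it throughout. Our counterexample is built from Nash's spirals \cite{Na1}, and our statistical lower bounds follow the methods of Assouad and Le Cam \cite{Yu}.

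The paper is organized as follows. Section \ref{prelim} contains the definitions and the statements. Section \ref{bias} proves the main estimate for a general class of measures near $\Sigma$, and Section \ref{clouds} applies it to point clouds. Section \ref{critical} constructs the critical embeddings, and Section \ref{lower} proves the lower bounds. The facts we need on harmonic coordinates and on Gaussian moments are proved in Appendices \ref{appA} and \ref{appB}.

\section{Preliminaries and statement of results}\label{prelim}

\subsection{Iterated Carr\'e du Champ}
Let $\nu$ be a finite measure on $\R^N$ with compact support $\X$. For $t>0$ and bounded Borel functions on $\X$, put
\begin{gather*}
\theta_t(x)=\int e^{-|x-y|^2/2t}\,d\nu(y),\\
L_tf(x)=\frac{2}{t\theta_t(x)}\int (f(y)-f(x))e^{-|x-y|^2/2t}\,d\nu(y).
\end{gather*}
The Carr\'e du Champ of $L_t$ and its iterate \cite{BE} are
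\begin{align*}
\Gamma(f,h)&=\tfrac12\big(L_t(fh)-fL_th-hL_tf\big),\\
\Gamma_2(f,h)&=\tfrac12\big(L_t\Gamma(f,h)-\Gamma(f,L_th)-\Gamma(h,L_tf)\big).
\end{align*}
Let $Y,Z$ be the first two steps, starting from $x$, of the Markov chain with transition law $\theta_t(x)^{-1}e^{-|x-y|^2/2t}d\nu(y)$. With $a=f(Y)-f(x)$ and $b=f(Z)-f(Y)$, we have at $x$
\begin{gather*}
L_tf=2t^{-1}\E a,\qquad \Gamma(f,f)=t^{-1}\E a^2,\\
\tfrac12L_t\Gamma(f,f)=t^{-2}(\E b^2-\E a^2),\qquad \Gamma(f,L_tf)=2t^{-2}(\E ab-(\E a)^2).
\end{gather*}
Hence, as on graphs (cf.\ \cite{LY}), $\Gamma_2(f,h)(x)=t^{-2}B(f,h)$, where $B$ is the symmetric bilinear form given by
\begin{equation}\label{B}
B(f,f)=\E\big(f(Z)-2f(Y)+f(x)\big)^2-2\operatorname{Var}f(Y).
\end{equation}
If $(x,Y,Z)$ is replaced by $(0,G_1,G_1+G_2)$ with $G_1,G_2$ i.i.d.\ random vectors, then the right side of \eqref{B} equals
\begin{equation}\label{iid}
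\E\big(f(G_1+G_2)-f(G_1)-f(G_2)+f(0)\big)^2 .
\end{equation}
Indeed, the expression in parentheses is symmetric in $G_1,G_2$, so it is orthogonal to $f(G_2)-f(G_1)$.

\subsection{Submanifolds of class $C^{1,\alpha}$}
Fix $1\le d<N$, $1/2\le\alpha<1$ and $\Lambda\ge1$. Let $\M_\alpha$ be the class of closed $d$-dimensional $C^1$ submanifolds $\Sigma\subset B_\Lambda(0)\subset\R^N$ with the following property. For each $p\in\Sigma$, the part of $\Sigma$ in $B_{1/\Lambda}(p)$ is the part in this ball of a graph
\[
\Phi_p(z)=p+z+u_p(z),\qquad z\in T_p\Sigma,\ |z|<1/\Lambda,
\]
where $u_p$ takes values in $(T_p\Sigma)^\perp$, $u_p(0)=0$, $Du_p(0)=0$ and $[Du_p]_\alpha\le\Lambda$. Every closed $C^{1,\alpha}$ submanifold belongs to $\M_\alpha$ for large $\Lambda$. Unless we say otherwise, constants $C,c>0$ depend only on $d,N,\alpha,\Lambda$.

We write $g$ for the induced metric, $\mu$ for its volume measure, and $\pi_p,\pi_p^\perp$ for the projections onto the tangent and normal spaces. For all $p,q\in\Sigma$,
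\begin{equation}\label{flat}
|\pi_p^\perp(q-p)|\le C|q-p|^{1+\alpha},\qquad \|\pi_p-\pi_q\|\le C|q-p|^\alpha .
\end{equation}
Also $cr^d\le\mu(B_r(p))\le Cr^d$ for $r\le1$, and
\begin{equation}\label{quadratic}
\Phi_p^*g=I+Du_p^TDu_p=I+O(|z|^{2\alpha}).
\end{equation}

To define the Ricci curvature of $\Sigma$ we use harmonic coordinates, as in \cite{DK}. The following auxiliary fact comes from applying pointwise Schauder theory to \eqref{quadratic}; see Appendix \ref{appA}.

\begin{proposition}\label{harm}
Let $1/2<\alpha<1$, $\beta=2\alpha-1$ and $\Sigma\in\M_\alpha$. There is $\rho\ge c$ with the following properties.
\begin{enumerate}
\item Each point of $\Sigma$ is the center of a harmonic chart $\xi$ onto $B_{8\rho}\subset\R^d$. The chart is $C$-bi-Lipschitz for the ambient distance, and $\|g_{ij}\|_{C^{1,\beta}}\le C$ in it. These charts form a $C^{2,\beta}$ atlas.
\item Let $f$ be supported in $\xi^{-1}(B_{7\rho})$, with $\|f\|_{C^{2,\beta}}\le1$ in the chart $\xi$. For all $p,q\in\Sigma$, with $z=\pi_p(q-p)$,
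\[
\big|f(q)-f(p)-\nabla f(p)\cdot z-\tfrac12\nabla^2f(p)(z,z)\big|\le C|q-p|^{2+\beta},
\]
where $\nabla^2f$ is the covariant Hessian.
\end{enumerate}
\end{proposition}

The regularity of tensor fields will always refer to this atlas, and their Sobolev norms to the Levi-Civita connection. The Christoffel symbols are bounded and continuous. After one integration by parts, the coordinate formula for $\int\langle\Ric,S\rangle d\mu$ therefore defines a number $\Ric[S]$ for each 2-tensor field $S\in W^{1,1}$, and $|\Ric[S]|\le C\|S\|_{W^{1,1}}$. For $C^1$ vector fields,
\begin{equation}\label{yano}
\Ric[V\otimes W]=\int\big(\dv V\dv W-\operatorname{tr}(\nabla V\circ\nabla W)\big)\,d\mu .
\end{equation}
This is classical for smooth metrics, and follows in general by approximating $g$ in $C^1$. It shows that the definition is independent of the charts. If $\Sigma$ is an isometric image of a smooth manifold, then $\Ric$ is the usual Ricci tensor of that manifold. For a Lipschitz function $\phi$ on $\R^N$ we put $\Scal_\Sigma[\phi]=\Ric[\phi g]$.

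\subsection{Coarse Ricci curvature}
Let $\ell_v(y)=v\cdot y$, and let $e_1,\dots,e_N$ be any orthonormal basis of $\R^N$. For $x\in\X$ define
\begin{align*}
\Ric_t^\nu(x)(v,v')&=\Gamma_2(\ell_v,\ell_{v'})(x),\\
\Scal_t^\nu(x)&=\sum_{a,b}\Gamma(\ell_{e_a},\ell_{e_b})(x)\,\Gamma_2(\ell_{e_a},\ell_{e_b})(x).
\end{align*}
The life-sized coarse Ricci curvature $\mathrm{RIC}_{L_t}(x,y)$ of \cite{AW} is $\Ric^\nu_t(x)(v,v)$ with $v=(y-x)/|y-x|$. We write $\Ric_t$ for the restriction of $\Ric_t^\mu$ to $T\Sigma$.

Let $\Theta=(2\pi t)^{-d/2}\theta_t$, and let $x\mapsto\bar x$ be a Borel choice of nearest point in $\Sigma$. We turn the coarse curvatures into functionals by
\[
\Ric_t^\nu[S]=\int\langle\Ric_t^\nu(x),S(\bar x)\rangle\frac{d\nu(x)}{\Theta(x)},\qquad
\Scal_t^\nu[\phi]=\int\phi\,\Scal_t^\nu\,\frac{d\nu}{\Theta}.
\]
Neither changes when $\nu$ is multiplied by a constant. We measure their error by
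\[
\Err_t(\nu)=\|\Ric_t^\nu-\Ric\|_*+\|\Scal_t^\nu-\Scal_\Sigma\|_* .
\]
Here $\|\cdot\|_*$ is the dual Lipschitz norm. It is the supremum over tensor fields with $\|S\|_{W^{1,\infty}}\le1$ in the first term, and over ambient functions with $\sup|\phi|+\operatorname{Lip}\phi\le1$ in the second.

\begin{remark}
Test tensors must be regular in the intrinsic sense. The tangential part of a smooth ambient tensor is in general only $C^\alpha$, and we make no claim about it. The scalar functional $\Scal^\nu_t$ involves no knowledge of $\Sigma$ apart from its dimension.
\end{remark}

\subsection{Statement of results}
Below, $\Lambda_0$ is a constant that depends only on $d$.

\begin{theorem}\label{main}
Let $1/2<\alpha<1$ and $\Sigma\in\M_\alpha$. For $0<t\le c$ and every symmetric 2-tensor field $S\in W^{1,1}$,
\begin{equation}\label{mainineq}
\Big|\int_\Sigma\langle\Ric_t,S\rangle\,d\mu-\Ric[S]\Big|\le C\,t^{\alpha-1/2}\,\|S\|_{W^{1,1}} .
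\end{equation}
If $d\ge2$ and $\Lambda\ge\Lambda_0$, this rate cannot be improved uniformly on $\M_\alpha$, even with $\|S\|_{W^{1,\infty}}$ on the right.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$, $1/2<\alpha<1$ and $\Sigma,\Sigma'\in\M_\alpha$.
\begin{enumerate}
\item If $\Sigma$ is connected, then with its intrinsic distance and volume it satisfies the Lott--Sturm--Villani condition $CD(K,d)$ if and only if $\lim_{t\to0}\int\Ric_t(V,V)\,d\mu\ge K\int|V|^2d\mu$ for all $C^1$ vector fields $V$.
\item Let $\lambda_k$ be the eigenvalues of the Hodge Laplacian on 1-forms, and $\lambda_k(t)$ those of $\nabla^*\nabla+\Ric_t$. For $t\le c$ and all $k$, $|\lambda_k(t)-\lambda_k|\le Ct^{\alpha-1/2}(1+\lambda_k)$.
\item With $d_H$ the Hausdorff distance,
\[
\|\Scal_\Sigma-\Scal_{\Sigma'}\|_*\le C\,d_H(\Sigma,\Sigma')^{(2\alpha-1)/(1+\alpha)}.
\]
\end{enumerate}
\end{corollary}

At the endpoint, the coarse Ricci curvature need not reflect the intrinsic geometry.

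\begin{theorem}\label{flex}
Let $(M,g)$ be a smooth closed Riemannian manifold and let $K\in\R$. There are a $C^{1,1/2}$ isometric embedding of $M$ in some Euclidean space and a sequence $t_k\to0$ such that $\Ric_{t_k}\ge Kg$ at every point, for every $k$.
\end{theorem}

\subsubsection{Learning curvature from samples}
Let $X_1,\dots,X_n$, $n\ge2$, be independent and uniformly distributed on $\Sigma$, and let $\mu_n$ be their empirical measure. Then $\Ric_t^{\mu_n}$ is the sample coarse Ricci curvature of \cite{AW2}.

\begin{theorem}\label{sample}
Let $1/2<\alpha<1$ and $\Sigma\in\M_\alpha$. If $t\le c$ and $nt^{d/2+1}\ge\log n$, then with probability at least $1-n^{-2}$,
\[
\Err_t(\mu_n)\le C\Big(t^{\alpha-1/2}+\sqrt{\frac{\log n}{nt^{d/2+1}}}\Big).
\]
\end{theorem}

A better choice of measure gives the best possible rate, up to a logarithm. We do not claim that this choice can be computed efficiently.

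\begin{theorem}\label{minimax}
Let $n\ge C$.
\begin{enumerate}
\item Let $1/2<\alpha<1$. There are a measure $\nu_n$ and a scale $t_n$, depending only on the sample and on $d,N,\alpha,\Lambda$, such that for every $\Sigma\in\M_\alpha$, with probability at least $1-n^{-2}$,
\[
\Err_{t_n}(\nu_n)\le C(\log n/n)^{(2\alpha-1)/d}.
\]
The same bound holds for $\E\|\Scal^{\nu_n}_{t_n}-\Scal_\Sigma\|_*$.
\item Let $1/2\le\alpha<1$, $d\ge2$ and $\Lambda\ge\Lambda_0$. For every estimator $T(X_1,\dots,X_n)$ with values in linear functionals, there is a smooth $\Sigma\in\M_\alpha$ with $\E\|T-\Scal_\Sigma\|_*\ge c\,n^{-(2\alpha-1)/d}$.
\end{enumerate}
\end{theorem}

In dimension at least three, the threshold does not come from our choice of norm. It is already present for the test function $\phi=1$.

\begin{theorem}\label{impossible}
Let $d\ge3$ and $\Lambda\ge\Lambda_0$. There is $c>0$ such that for every $n$ and every real valued estimator $T(X_1,\dots,X_n)$, some smooth $\Sigma\in\M_{1/2}$ satisfies
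\[
\mathbb P\big(|T-\Scal_\Sigma[1]|\ge c\big)\ge1/3 .
\]
\end{theorem}

\section{Bias error estimates}\label{bias}

\subsection{Measures that are accurate at a scale}
In this section $1/2<\alpha<1$, $\Sigma\in\M_\alpha$, the number $\e=\sqrt t$ is small, and
\begin{equation}\label{range}
\e^{2\alpha}\le\delta\le\e .
\end{equation}
The following definition lets us treat volume measures and point clouds together.

\begin{definition}
The measure $\nu$ is \emph{$\delta$-accurate}, with constant $C_0$, if:
\begin{enumerate}
\item[(A1)] $|y-\bar y|\le C_0\e^{1+\alpha}$ for all $y\in\X$;
\item[(A2)] for all $p\in\Sigma$ and all smooth $F$ supported in the unit ball of $T_p\Sigma$,
\[
\Big|\e^{-d}\int_{B_{2\e}(p)}F\Big(\frac{\pi_p(y-p)}{\e}\Big)d\nu(y)-\int F\,dz\Big|\le C_0\delta\|F\|_{C^{N+2}} .
\]
\end{enumerate}
\end{definition}

Constants may now depend on $C_0$. In all applications $C_0$ depends only on $d,N,\alpha,\Lambda$. By (A1) and (A2), $\nu(B_r(o))\le Cr^d$ for all $o\in\R^N$ and $r\ge\e$. Hence, for fixed $k$ and $b>0$,
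\begin{equation}\label{tails}
\e^{-d}\int(1+|y-o|/\e)^ke^{-b|y-o|^2/t}\,d\nu(y)\le C_{k,b}.
\end{equation}
The goal of this section is the following estimate.

\begin{proposition}\label{general}
If $\nu$ is $\delta$-accurate, then $\Err_t(\nu)\le C\delta/\e$. If moreover $\nu=\mu$, then the left side of \eqref{mainineq} is at most $C(\delta/\e)\|S\|_{W^{1,1}}$.
\end{proposition}

\subsection{Summary of notation}
Functions on $\Sigma$ are transferred to $\X$ by $f(y)=f(\bar y)$. When a point $x\in\X$ is fixed, we put $p=\bar x$ and use the following notation for $y\in\R^N$.
\begin{center}
\begin{tabular}{|c|l|}\hline
Notation & Meaning\\ \hline
$\hat y$ & $\pi_p(y-p)/\e$, so that $\hat x=0$\\
$y^\perp$ & $\pi_p^\perp(y-p)/\e$\\
$\wt y$ & $1+|y-p|/\e$\\
$r=\mathcal O(\eta)$ & $|r(y)|\le C\eta\wt y^C$ for all $y\in\X$\\ \hline
\end{tabular}
\end{center}
Since $y-\bar y$ is normal to $\Sigma$ at $\bar y$, \eqref{flat} and (A1) give, for $y\in\X$,
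\begin{equation}\label{perp}
|y^\perp|\le C\e^\alpha\wt y^2,\qquad |\pi_p(y-\bar y)|\le C\e^{1+2\alpha}\wt y .
\end{equation}

\subsection{Expansions}
The next lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{moments}
Let $o\in\R^N$ satisfy $|o^\perp|\le C\e^\alpha\wt o^2$. Let $b\in\{\frac12,1\}$, and let $P$ be a monomial of degree at most $4$ in orthonormal coordinates on $T_p\Sigma$. Then
\[
\e^{-d}\int P(\hat y-\hat o)e^{-b|y-o|^2/t}\,d\nu(y)=\int P(z)e^{-b|z|^2}dz+O(\delta\wt o^4).
\]
\end{lemma}

Taking $o=x$ gives $\Theta=1+O(\delta)$ on all of $\X$. Let $G,G_1,G_2$ be independent standard Gaussian vectors in $T_p\Sigma$. Taking $o=x$ and $o=Y$ then gives
\begin{equation}\label{steps}
\begin{aligned}
\E P(\hat Y)&=\E P(G)+O(\delta),\\
\E[P(\hat Z-\hat Y)\mid Y]&=\E P(G)+O(\delta\wt Y^4).
\end{aligned}
\end{equation}
By \eqref{tails}, each moment of $\wt Y$ and $\wt Z$ is bounded. So the moments of $(\hat Y,\hat Z)$ of degree at most $4$ are those of $(G_1,G_1+G_2)$ up to $O(\delta)$, and
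\begin{equation}\label{trivial}
|B(r,r')|\le C\eta\eta'\qquad\text{if } r=\mathcal O(\eta),\ r'=\mathcal O(\eta').
\end{equation}
When one argument is linear we gain a factor $\delta$, with no regularity required of the other.

\begin{lemma}[Midpoint cancellation]\label{midpoint}
Let $\lambda(y)=v\cdot\hat y$ with $v\in T_p\Sigma$ and $|v|\le C$. If $r=\mathcal O(\eta)$ is a Borel function, then $|B(\lambda,r)|\le C\delta\eta$.
\end{lemma}

\begin{proof}
We may assume $r(x)=0$. Polarizing \eqref{B} and regrouping,
\begin{align*}
B(\lambda,r)={}&\E\big[(\lambda(Z)-2\lambda(Y))r(Z)\big]-2\E\big[(\lambda(Z)-\lambda(Y))r(Y)\big]\\
&+2\,\E\lambda(Y)\,\E r(Y).
\end{align*}
The last two terms are $O(\delta\eta)$ by \eqref{steps}. In the first we replace $\Theta$ by $1$, at the cost $O(\delta\eta)$. With $o=(x+z)/2$ we have $\hat o=\hat z/2$ and $|x-y|^2+|y-z|^2=\frac12|x-z|^2+2|y-o|^2$. So this term becomes
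\[
-2(2\pi t)^{-d}\int r(z)e^{-|x-z|^2/4t}\int v\cdot(\hat y-\hat o)\,e^{-|y-o|^2/t}\,d\nu(y)\,d\nu(z).
\]
By \eqref{perp}, Lemma \ref{moments} applies to $o$. The inner integrand is odd, so the inner integral is $O(\e^d\delta\wt z^4)$. We conclude with \eqref{tails}.
\end{proof}

\begin{lemma}\label{pointwise}
Let $x\in\X$, and let $v\in T_{\bar x}\Sigma$ be a unit vector. Then
\begin{equation}\label{size}
|\Ric_t^\nu(x)(v,v)|\le C\delta/t,\qquad \Scal_t^\nu(x)=\operatorname{tr}_{T_{\bar x}\Sigma}\Ric_t^\nu(x)+O(\delta/\e).
\end{equation}
If $f$ is as in Proposition \ref{harm}(2), then, with derivatives evaluated at $\bar x$,
\begin{align}
L_tf(x)&=\Delta f+O(\delta/\e),\label{L}\\
\Gamma(f,f)(x)&=|\nabla f|^2+O(\delta),\label{G1}\\
\Gamma_2(f,f)(x)&=\Ric_t^\nu(x)(\nabla f,\nabla f)+|\nabla^2f|^2+O(\delta/\e).\label{G2}
\end{align}
\end{lemma}

\begin{proof}
Recall that $\Gamma_2(f,h)(x)=t^{-1}B(f/\e,h/\e)$, and that $B$ ignores additive constants. The first bound in \eqref{size} follows from Lemma \ref{midpoint}.

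For a unit normal vector $n$ we have $(\ell_n-\ell_n(p))/\e=\mathcal O(\e^\alpha)$. Consider the tangent, mixed and normal blocks of the two matrices in the definition of $\Scal^\nu_t$. For $\Gamma$ they are $I+O(\delta)$, $O(\e^\alpha)$ and $O(\e^{2\alpha})$. For $t\Gamma_2$ they are $O(\delta)$, $O(\delta\e^\alpha)$ and $O(\e^{2\alpha})$, by Lemma \ref{midpoint} and \eqref{trivial}. The error in the second part of \eqref{size} is therefore $O(\delta^2/t)=O(\delta/\e)$.

By Proposition \ref{harm}(2) and \eqref{perp},
\begin{equation}\label{taylor}
\frac{f-f(x)}{\e}=\lambda+\e q+r,
\end{equation}
where $\lambda(y)=\nabla f\cdot\hat y$, $q(y)=\frac12\nabla^2f(\hat y,\hat y)$ and $r=\mathcal O(\e^{2\alpha})$. Now \eqref{L} and \eqref{G1} follow from \eqref{steps} and \eqref{range}. By Lemma \ref{midpoint} and \eqref{trivial}, each of $B(\lambda,\e q+r)$, $B(\e q,r)$ and $B(r,r)$ is $O(\e\delta)$. By \eqref{steps} and \eqref{iid},
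\[
B(q,q)=\E\big(\nabla^2f(G_1,G_2)\big)^2+O(\delta)=|\nabla^2f|^2+O(\delta).
\]
Since $B(\lambda,\lambda)=t\,\Ric^\nu_t(x)(\nabla f,\nabla f)$, this proves \eqref{G2}.
\end{proof}

\subsection{Integration by parts}

\begin{proof}[Proof of Proposition \ref{general}]
By \eqref{size} and (A1), the estimate for the scalar curvature follows from the one for the Ricci curvature with $S=\phi g$.

By a partition of unity and polarization, we may assume that $S=\phi\,\nabla f\otimes\nabla f$. Here $\phi$ is supported in the ball $B_{2\rho}$ of a harmonic chart $\xi$. The function $f$ equals $\xi^i$ or $\xi^i+\xi^j$ on $B_{6\rho}$, and is cut off inside $B_{7\rho}$. We normalize so that $\|\phi\|_{W^{1,\infty}}\le1$, or only $\|\phi\|_{W^{1,1}}\le1$ if $\nu=\mu$. Put $w=|\nabla f|^2\in C^{1,\beta}$ and $b=|\nabla^2f|^2\in C^{\beta}$. Since $f$ is harmonic on $B_{6\rho}$, \eqref{yano} gives
\[
\Ric[S]=R(\phi):=-\frac12\int\langle\nabla\phi,\nabla w\rangle\,d\mu-\int\phi b\,d\mu .
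\]
Note that $\e^\beta\le\delta/\e$.

\smallskip
\emph{Step 1. Smoothing the test function.} Let $\psi$ be the mollification of $\phi$ at scale $\e$ in the chart. Moving the mollifier onto the $C^\beta$ coefficients gives $R(\psi)=R(\phi)+O(\e^\beta)$. Under either normalization, $\int|\phi-\psi|\,d\nu\le C\e$ and $\int|\psi|\,d\nu\le C$. By \eqref{size}, replacing $\phi$ by $\psi$ changes $\Ric_t^\nu[S]$ by $O(\delta/\e)$. Replacing $\nu/\Theta$ by $\nu$, or by $m=\Theta\nu$, changes it by $O(\delta^2/t)=O(\delta/\e)$. It is thus enough to prove
\begin{equation}\label{goal}
\int\psi\,\Ric_t^\nu(\nabla f,\nabla f)\,dm=R(\psi)+O(\delta/\e).
\end{equation}

The integrals below involve pairs $x,y\in\X$, one of which lies over the support of $\psi$. Pairs in which the other does not lie over $B_{4\rho}$ contribute $O(e^{-c/t})$, and we discard them. For the remaining pairs write $\xi=\xi(\bar x)$ and $\xi'=\xi(\bar y)=\xi+\e z$. Then $1+|z|$ is comparable to $1+|x-y|/\e$. The quotient $(\psi(\xi')-\psi(\xi))/\e$, and each of its derivatives in the variables $\xi/\e$ and $\xi'/\e$, is bounded by a constant times
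\[
J(\xi,z)=(1+|z|)\,\e^{-d}\int_{B(\xi,\,C\e(1+|z|))}|D\phi| .
\]
Let $\sigma,\sigma'$ be measures on the chart that give mass at most $C\e^d$ to balls of radius $\e$. Summing over the shells $j\le|z|<j+1$ and using Fubini's theorem, we get
\begin{equation}\label{fubini}
\e^{-d}\iint e^{-c|z|^2}J(\xi,z)\,d\sigma(\xi)\,d\sigma'(\xi')\le C\|D\phi\|_{L^1}\le C .
\end{equation}
This applies to the images $\tilde\nu,\tilde\mu$ of $\nu,\mu$ in the chart. In particular, for bounded $h$,
\begin{equation}\label{L1}
\int|\Gamma(\psi,h)|\,dm\le C\e^{-1}\sup|h|,\qquad\int|\Gamma(\psi,f)|\,dm\le C .
\end{equation}

\smallskip
\emph{Step 2. Using the symmetry of $L_t$.} The operator $L_t$ is symmetric in $L^2(m)$. Hence
\begin{align*}
\int\psi\,\Gamma_2(f,f)\,dm={}&-\frac12\int\Gamma(\psi,\Gamma(f,f))\,dm\\
&+\int L_tf\,\big(\psi L_tf+\Gamma(\psi,f)\big)\,dm .
\end{align*}
By \eqref{L}, $L_tf=O(\delta/\e)$ over $B_{4\rho}$. So the last integral is $O(\delta/\e)$ by \eqref{L1}. Using \eqref{G1}, \eqref{L1} and \eqref{G2}, the left side of \eqref{goal} equals
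\begin{equation}\label{afterparts}
-\frac12\int\Gamma(\psi,w)\,dm-\int\psi b\,dm+O(\delta/\e).
\end{equation}

\smallskip
\emph{Step 3. Passing from $\nu$ to $\mu$.} Let $F$ be supported in a coordinate ball of radius $c\e$ centered at $\xi(p)\in B_{5\rho}$, and suppose $\e^j|D^jF|\le1$ for $j\le N+2$. On $\X\cap B_{2\e}(p)$ we have $\xi(\bar y)=\xi(p)+d\xi_p\pi_p(y-p)+O(\e^2)$, as in \eqref{taylor}. So (A2) and $\delta\le\e$ give
\begin{equation}\label{quadrature}
\Big|\int F\,d\tilde\nu-\int F\,d\tilde\mu\Big|\le C\e^{d+1}.
\end{equation}
Take a smooth partition of unity by such balls, and freeze $b$ on each of them. Since $\e^j|D^j\psi(\xi)|\le C\e^{-d}\int_{B(\xi,\e)}|\phi|$, we obtain
\[
\int\psi b\,dm=\int\psi b\,d\mu+O(\e^\beta).
\]

It remains to treat
\[
\int\Gamma(\psi,w)\,dm=\iint\frac{e^{-|x-y|^2/2t}}{(2\pi t)^{d/2}}\,\frac{w(y)-w(x)}\e\,\frac{\psi(y)-\psi(x)}{\e}\,d\nu\,d\nu .
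\]
By \eqref{taylor} for the coordinate functions and by \eqref{perp},
\[
|x-y|^2/t=g_\xi(z,z)+O(\e(1+|z|)^C).
\]
Both $|x-y|^2/t$ and $g_\xi(z,z)$ are at least $c|z|^2-C$. Since $w\in C^{1,\beta}$, the product of the first two factors in the integrand is
\[
\e^{-d}\big(H(\xi,z)+O(\e^\beta e^{-c|z|^2})\big),\quad H(\xi,z)=(2\pi)^{-d/2}e^{-g_\xi(z,z)/2}\,dw_\xi(z).
\]
By \eqref{fubini}, the error contributes $O(\e^\beta)$. Insert the partition of unity in both variables. On each piece, freeze the first argument of $H$, apply \eqref{quadrature} in each variable in turn, and unfreeze. By \eqref{fubini}, used also for $\e^d$ times the counting measure of the centers, this replaces $\tilde\nu\otimes\tilde\nu$ by $\tilde\mu\otimes\tilde\mu$ at a total cost $O(\e^\beta)$. The density $\sqrt{\det g}$ of $\tilde\mu$ is Lipschitz, so
\begin{align*}
\int\Gamma(\psi,w)\,dm={}&\int_0^1\!\!\iint H(\xi,z)\det g(\xi)\,d\psi_{\xi+s\e z}(z)\,d\xi\,dz\,ds\\
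&+O(\e^\beta).
\end{align*}
For fixed $s$ and $z$, translate $\xi$ by $-s\e z$. Since $H\det g$ is $C^\beta$ in $\xi$, this removes the shift in $d\psi$ at a cost $O(\e^\beta)$. Finally,
\[
\int H(\xi,z)\,z\,\sqrt{\det g(\xi)}\,dz=\nabla w(\xi).
\]
Thus $\int\Gamma(\psi,w)\,dm=\int\langle\nabla\psi,\nabla w\rangle\,d\mu+O(\e^\beta)$. Together with \eqref{afterparts}, this proves \eqref{goal}.
\end{proof}

\subsection{Convergence of coarse Ricci to actual Ricci}

\begin{lemma}\label{nearby}
If $\Sigma'\in\M_\alpha$ and $d_H(\Sigma,\Sigma')\le\e^{1+\alpha}$, then the volume measure $\mu'$ of $\Sigma'$ is $\e^{2\alpha}$-accurate for $\Sigma$. In particular, so is $\mu$.
\end{lemma}

\begin{proof}
Condition (A1) is clear. Given $p\in\Sigma$, take $p'\in\Sigma'$ within $\e^{1+\alpha}$ of $p$. For a unit vector $v\in T_{p'}\Sigma'$, the point $p'+\e v$ lies within $C\e^{1+\alpha}$ of $\Sigma'$, hence of $\Sigma$, hence of $p+T_p\Sigma$. So the two tangent planes make an angle $O(\e^\alpha)$. Over the ball of radius $\e$ in $T_p\Sigma$, the set $\Sigma'\cap B_{2\e}(p)$ is therefore a graph of slope $O(\e^\alpha)$. Its area element is $1+O(\e^{2\alpha})$, which gives (A2).
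\end{proof}

Estimate \eqref{mainineq} now follows from Proposition \ref{general} with $\delta=\e^{2\alpha}$. The optimality statement in Theorem \ref{main} is proved in Section \ref{lower}.

\begin{proof}[Proof of Corollary \ref{cor}]
(1) Mondino and Ryborz \cite[Theorem 1]{MR} proved the following. A closed $d$-manifold with a continuous metric whose Christoffel symbols are in $L^2$ is $CD(K,d)$ if and only if $\Ric\ge Kg$ in distributions. This applies to $\Sigma$, with a smooth structure that is $C^2$-compatible with the harmonic atlas. The distributional bound says that $\Ric[\phi V\otimes V]\ge K\int\phi|V|^2d\mu$ for $\phi\ge0$. By approximation we may take $\phi,V\in C^1$ with $\phi>0$, and absorb $\sqrt\phi$ into $V$. Now use \eqref{mainineq}.

(2) By \eqref{yano}, the Hodge energy of $V\in W^{1,2}$ is
\[
Q(V)=\|\nabla V\|_2^2+\Ric[V\otimes V].
\]
Since $\|V\otimes V\|_{W^{1,1}}\le\|V\|_2^2+2\|V\|_2\|\nabla V\|_2$, we get $\|V\|_{W^{1,2}}^2\le C(Q(V)+\|V\|_2^2)$. By \eqref{mainineq}, the form of $\nabla^*\nabla+\Ric_t$ differs from $Q$ by at most $Ct^{\alpha-1/2}(Q(V)+\|V\|_2^2)$. Apply the min-max principle.

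(3) Both functionals have norm at most $C$, so we may assume that $d_H(\Sigma,\Sigma')=\e^{1+\alpha}$ is small. By Lemma \ref{nearby} and Proposition \ref{general}, $\Scal_t^{\mu'}$ is within $C\e^{2\alpha-1}$ of both.
\end{proof}

\section{Point clouds}\label{clouds}

\begin{proof}[Proof of Theorem \ref{sample}]
Let $\nu=\mu(\Sigma)\mu_n$ and
\[
\delta=\max\big\{\e^{2\alpha},\ (\log n/(n\e^d))^{1/2}\big\}.
\]
The hypothesis gives \eqref{range} and $\e^{-d}\le Cn$. By Proposition \ref{general}, it suffices to check (A2).

Cover $\Sigma$ by at most $C\e^{-d}$ balls $B_\e(p_j)$. Fix a cutoff $\chi$ that equals $1$ on $B_3\subset\R^N$ and is supported in $(-\pi,\pi)^N$. For $k\in\mathbb Z^N$ let
\[
E_{j,k}(y)=\e^{-d}\chi\Big(\frac{y-p_j}\e\Big)e^{ik\cdot(y-p_j)/\e}.
\]
The variable $E_{j,k}(X_1)$ is bounded by $C\e^{-d}$ and has variance at most $C\e^{-d}$. For $A\ge1$, Bernstein's inequality gives
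\[
\mathbb P\Big(\Big|\int E_{j,k}\,d(\nu-\mu)\Big|>A\delta(1+|k|)\Big)\le4n^{-cA(1+|k|)} .
\]
For a large constant $A$, the sum of these probabilities over $j$ and $k$ is at most $n^{-2}$. Suppose that none of these events occurs.

Let $p$ and $F$ be as in (A2). Multiply $F(\pi_p(y-p)/\e)$ by a cutoff in $\pi_p^\perp(y-p)/\e$. We obtain a smooth function that is supported in $B_{2\e}(p)$, hence in some $B_{3\e}(p_j)$, and that agrees on $\Sigma$ with the integrand in (A2). By Fourier series it equals $\e^d\sum_kc_kE_{j,k}$, with
\[
\sum_k(1+|k|)|c_k|\le C\|F\|_{C^{N+2}}.
\]
So the expressions in (A2) for $\nu$ and for $\mu$ differ by at most $C\delta\|F\|_{C^{N+2}}$. Lemma \ref{nearby} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}(1)]
Let $h=(A\log n/n)^{1/d}$ with $A$ a large constant. Cover $\Sigma$ by $Ch^{-d}$ balls of radius $h/2$ centered on $\Sigma$. With probability at least $1-n^{-2}$ each of them contains a sample point, so the sample is $h$-dense in $\Sigma$.

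Fix a sequence $\Sigma_1,\Sigma_2,\dots$ that is dense in $\M_\alpha$ for $d_H$. Let $\Sigma'$ be its first term such that each sample point is within $h^{1+\alpha}$ of $\Sigma'$, and each point of $\Sigma'$ is within $2h$ of the sample. Such a term exists when the sample is $h$-dense. If there is none, put $\Sigma'=\Sigma_1$. Let $\nu_n$ be the volume measure of $\Sigma'$.

Suppose that the sample is $h$-dense. Let $p$ be a sample point, let $p'\in\Sigma'$ be within $h^{1+\alpha}$ of it, and let $e_i$ be an orthonormal basis of $T_p\Sigma$. Choose sample points $q_i$ within $h$ of $\Phi_p(4\sqrt d\,he_i)$, and put $v_i=(q_i-p)/(4\sqrt d\,h)$. Then $|v_i-e_i|\le1/(2\sqrt d)$, so the matrix with columns $v_i$ has singular values at least $1/2$. By \eqref{flat}, each $v_i$ is within $Ch^\alpha$ of both $T_p\Sigma$ and $T_{p'}\Sigma'$. Hence these planes make an angle $O(h^\alpha)$. It follows that the part of either manifold in $\bar B_{2h}(p)$ lies within $Ch^{1+\alpha}$ of the other. These balls cover both manifolds, so $d_H(\Sigma,\Sigma')\le(C_1h)^{1+\alpha}$ for a constant $C_1$.

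Take $t_n=(C_1h)^2$, and apply Lemma \ref{nearby} and Proposition \ref{general}. This gives the bound in probability. The same results, applied to $\Sigma'$ itself, show that $\|\Scal_{t_n}^{\nu_n}\|_*\le C$ always. This gives the bound in expectation.
\end{proof}

\section{Failure of convergence at the critical exponent}\label{critical}

By Nash's theorem \cite{Na2} we may assume that $M$ is a smooth submanifold of a cube $(0,l)^D$, with the induced metric. Call $\gamma:[0,l]\to\R^4$ \emph{admissible} if it is smooth, $|\gamma'|=1$, $\gamma'\cdot e_1>1/2$, and $\gamma''$ never vanishes. Then
\[
\iota_\gamma(x)=(\gamma(x^1),\dots,\gamma(x^D))\in\R^{4D}
\]
is an isometric embedding of $M$, and $|\iota_\gamma(x)-\iota_\gamma(y)|\ge|x-y|/2$.

We shall wind a thin helix around $\gamma$. Up to a small error, the new kernel is translation invariant at the scale of the helix. By \eqref{iid} the coarse Ricci curvature is then the mean of a square, and we can make it large.

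In this section $\tilde O(\e^k)$ denotes a quantity bounded by $C\e^k(\log\frac1\e)^C$. The constants in $O$ and $\tilde O$ may depend on $M$, on $\gamma$, and on the amplitude $A$ below. Constants $C_M$ depend only on $M\subset\R^D$.

\begin{lemma}\label{helix}
Let $\gamma$ be admissible and $A\ge1$. For all small $\e$ there is an admissible $\tilde\gamma$ with
\begin{equation}\label{increments}
\|\tilde\gamma-\gamma\|_{C^1}\le2A\e^{1/2},\qquad\|\tilde\gamma''-\gamma''\|_{C^0}\le2A\e^{-1/2},
\end{equation}
and with the following property. Put $\zeta_s(\sigma)=(\tilde\gamma(s+\e\sigma)-\tilde\gamma(s))/\e$. For $|\sigma|,|\sigma'|\le\log\frac1\e$ and $u=\sigma-\sigma'$, wherever the terms are defined,
\begin{align}
|\zeta_s(\sigma)-\zeta_s(\sigma')|^2&=u^2+A^2\e\,\Pi(u)+\e^2\,\Xi_s(u)+\tilde O(\e^{5/2}),\label{chord}\\
\tilde\gamma'(s)\cdot\zeta_s(\sigma)&=\sigma+A^2\e(\sin\sigma-\sigma)+\tilde O(\e^2).\label{tangent}
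\end{align}
Here $\Pi(u)=2-2\cos u-u^2$, and $\Xi_s(u)$ is a combination of $u^2$, $u^4$ and $u\sin u$ with coefficients $O(1)$.
\end{lemma}

\begin{proof}
Let $n_1,n_2$ be a smooth orthonormal frame of $\{\gamma',\gamma''\}^\perp$, and put
\[
w(r)=n_1(r)\cos(r/\e)+n_2(r)\sin(r/\e),\qquad \eta=\gamma+A\e^{3/2}w .
\]
Since $\gamma'\cdot w'=-\gamma''\cdot w=0$,
\begin{equation}\label{speed}
|\eta'|^2=1+A^2\e^3|w'|^2=1+A^2\e+2A^2\e^2\,n_1'\cdot n_2+O(\e^3).
\end{equation}
Let $\tilde\gamma$ be the arclength parametrization of $\eta$, restricted to $[0,l]$. The change of parameter moves points by $O(\e)$. We have $|\tilde\gamma-\gamma|=O(\e)$, $|\tilde\gamma'-\gamma'|=A\e^{1/2}+O(\e)$ and $|\tilde\gamma''|=A\e^{-1/2}+O(1)$. So $\tilde\gamma$ is admissible and satisfies \eqref{increments}.

Let $r_0,r,r'$ be the parameters of $\eta$ that correspond to $s$, $s+\e\sigma$, $s+\e\sigma'$. Put $\tau=(n_1'\cdot n_2)(r_0)$ and $V^2=1+A^2\e+2A^2\tau\e^2$. By \eqref{speed}, $r-r'=\e u/V+\tilde O(\e^4)$. Taylor's formula gives
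\begin{align*}
|\gamma(r)-\gamma(r')|^2&=(r-r')^2-\tfrac1{12}|\gamma''(r_0)|^2(r-r')^4+\tilde O(\e^5),\\
w(r)\cdot w(r')&=\cos\big((\e^{-1}+\tau)(r-r')\big)+\tilde O(\e^2).
\end{align*}
Because $w\perp\gamma',\gamma''$, we also have $(\gamma(r)-\gamma(r'))\cdot(w(r)-w(r'))=\tilde O(\e^3)$. Hence $\e^{-2}|\eta(r)-\eta(r')|^2$ equals
\[
\frac{u^2}{V^2}-\frac{\e^2}{12}|\gamma''(r_0)|^2u^4+2A^2\e\Big(1-\cos\frac{(1+\tau\e)u}{V}\Big)+\tilde O(\e^{5/2}).
\]
Expanding in $\e$ gives \eqref{chord}.

Next, $w'\cdot\gamma''=O(1)$ and $\gamma'(r_0)\cdot w(r)=\tilde O(\e^2)$. Also $w'(r_0)\cdot w(r)=\e^{-1}\sin((r-r_0)/\e)+\tilde O(1)$. Therefore
\[
\eta'(r_0)\cdot(\eta(r)-\eta(r_0))=r-r_0+A^2\e^2\sin\frac{r-r_0}{\e}+\tilde O(\e^3).
\]
Dividing by $\e|\eta'(r_0)|$ gives \eqref{tangent}.
\end{proof}

\begin{lemma}\label{positive}
There is $A\ge1$, depending only on $M\subset\R^D$ and $K$, with the following property. For every admissible $\gamma$ and all small enough $\e$, the embedding $\iota_{\tilde\gamma}$ has $\Ric_{\e^2}\ge(K+1)g$ everywhere.
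\end{lemma}

\begin{proof}
Fix $x\in M$ and a unit vector $v\in T_xM\subset\R^D$. All estimates will be uniform in $x$ and $v$. Write points of $M$ near $x$ as $x+\e\sigma(z)$, with $z\in T_xM$ and
\[
\sigma(z)=z+n(z),\qquad n(z)\perp T_xM,\qquad|n(z)|\le C_M\e|z|^2.
\]
The volume element is $\e^ddz$, up to a relative error $C_M\e^2|z|^2$. Put $R=\frac14\log\frac1\e$. The probability that one of the first two steps of the chain leaves this chart, or changes $z$ by more than $R$, is smaller than any power of $\e$. We may ignore that event.

Sum \eqref{chord} over the $D$ coordinates. For $|z|,|z'|\le2R$, the squared ambient distance between the images, divided by $\e^2$, is $H(z-z')+\mathcal E(z,z')$, where
\[
H(z)=|z|^2+A^2\e\sum_a\Pi(z^a)+\e^2\sum_a\Xi_{x^a}(z^a)=|z|^2+\tilde O(\e)
\]
and, for small $\e$,
\[
|\mathcal E(z,z')|\le C_MA^2\e^2(1+|z|+|z'|)^4 .
\]
Indeed, $|\sigma(z)-\sigma(z')|^2=|z-z'|^2+|n(z)-n(z')|^2$ and $|\Pi'(u)|\le4|u|$. The errors that depend on $\gamma$ are $\tilde O(\e^{5/2})$, so they are absorbed once $\e$ is small.

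Let $G_1',G_2'$ be i.i.d.\ on $\{|z|\le R\}$, with density proportional to $e^{-H/2}$. By the above, the density of $(Y,Z)$ at $(z,z')$ agrees with that of $(G_1',G_1'+G_2')$ up to a relative error $C_MA^2\e^2(1+|z|+|z'|)^4$.

Let $F$ be the ambient linear function with gradient $d\iota_{\tilde\gamma}(v)$, minus its value at $\iota_{\tilde\gamma}(x)$, divided by $\e$. Then $|F(z)|\le2|z|$. By \eqref{tangent} and $v\cdot n(z)=0$,
\[
F(z)=(1-A^2\e)\,v\cdot z+A^2\e\,\Omega(z)+\tilde O(\e^2),\qquad\Omega(z)=\sum_av^a\sin z^a .
\]
By \eqref{B} and \eqref{iid},
\begin{align*}
\Ric_{\e^2}(v,v)&\ge\e^{-2}\,\E\big(F(G_1'+G_2')-F(G_1')-F(G_2')\big)^2-C_MA^2\\
&=A^4\omega(x,v)-C_MA^2+o(1)
\end{align*}
as $\e\to0$. Here $\omega(x,v)=\E(\Omega(G_1+G_2)-\Omega(G_1)-\Omega(G_2))^2$, with $G_1,G_2$ independent standard Gaussians in $T_xM$. The function $\Omega$ is bounded, and $d\Omega_0(v)=1$. So it is not additive on $T_xM$, and $\omega(x,v)>0$. By compactness $\min\omega>0$. Choose $A$ with $A^4\min\omega-C_MA^2\ge K+2$.
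\end{proof}

\begin{proof}[Proof of Theorem \ref{flex}]
Let $\gamma_0$ be an arc of a large circle. Obtain $\gamma_k$ from $\gamma_{k-1}$ by Lemma \ref{helix}, with $A$ from Lemma \ref{positive} and a small $\e_k\le\e_{k-1}/4$. Put $t_k=\e_k^2$. By \eqref{increments}, the curves $\gamma_k$ converge in $C^1$ to a unit speed curve $\gamma$ with $\gamma'\cdot e_1\ge1/2$. So $\iota_\gamma$ is an isometric embedding. Moreover
\begin{align*}
|\gamma'(s)-\gamma'(s')|&\le C|s-s'|+4A\sum_k\min\{\e_k^{1/2},\e_k^{-1/2}|s-s'|\}\\
&\le C|s-s'|^{1/2}.
\end{align*}
For fixed $t$, the tensor $\Ric_t$ on $M$ depends continuously, in the uniform norm, on the embedding in $C^1$. We choose the $\e_j$ to decrease so fast that for each $k$, the stages $j>k$ together change $\Ric_{t_k}$ by at most $1$. Then $\iota_\gamma$ has $\Ric_{t_k}\ge Kg$ for all $k$.
\end{proof}

\section{Lower bounds}\label{lower}

Fix a smooth closed hypersurface $\Sigma_0\subset\R^{d+1}\subset\R^N$ that coincides with $\R^d\times\{0\}$ near $[0,1]^d\times\{0\}$. For a smooth $U$ supported in $[0,1]^d$, let $\Sigma_U$ be obtained by replacing this cube with the graph of $U$. The functions $U$ below are small in $C^1$, and $[DU]_\alpha$ is bounded in terms of $d$. So $\Sigma_U\in\M_\alpha$ when $\Lambda\ge\Lambda_0(d)$. Fix also a smooth radial function $u$, supported in $B_{1/8}\subset\R^d$ and equal to $1-|z|^2$ near $0$.

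\subsection{Optimality of the rates}

\begin{proof}[Proof of Theorem \ref{minimax}(2)]
Divide the unit cube into cubes of small side $h$, with centers $z_j$. For signs $\omega_j=\pm1$, let $\Sigma_\omega=\Sigma_U$ with
\[
U(z)=h^{1+\alpha}\sum_ju\Big(\frac{z-z_j}{h}-\frac{\omega_je_1}{4}\Big).
\]
All the $\Sigma_\omega$ have the same volume. Put $\chi=(\Delta u)^2-|D^2u|^2$, so that $\chi(0)=4d(d-1)>0$, and let
\[
\phi_j(z)=h\,\chi\Big(\frac{z-z_j}{h}-\frac{e_1}4\Big)-h\,\chi\Big(\frac{z-z_j}{h}+\frac{e_1}4\Big).
\]
Extend $\phi_j$ to $\R^N$ by a fixed cutoff in the other variables, equal to $1$ near $0$, so that it vanishes on the rest of $\Sigma_0$. By the Gauss equation, the scalar curvature of the graph times its area element is
\[
(\Delta U)^2-|D^2U|^2+O(|DU|^2|D^2U|^2).
\]
Therefore
\begin{equation}\label{signal}
\Scal_{\Sigma_\omega}[\phi_j]=\omega_jb,\qquad b=h^{d+2\alpha-1}\Big(\int\chi^2+O(h^{2\alpha})\Big).
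\end{equation}
Every sum $\sum_j\pm\phi_j$ is $C$-Lipschitz and bounded by $Ch$. Hence
\[
\|T-\Scal_{\Sigma_\omega}\|_*\ge c\sum_j|T[\phi_j]-\omega_jb| .
\]
Take $h=1/\lceil n^{1/d}\rceil$, and choose the signs independently and uniformly. With probability at least $c$, no sample point lies over the $j$-th cube. Given this event, $\omega_j$ is uniform and independent of the sample. So the $j$-th term has expectation at least $cb$. Summing over the $h^{-d}$ cubes, the risk averaged over $\omega$ is at least $ch^{2\alpha-1}$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
In the construction above take all $\omega_j=1$, and let $S=\sum_j\phi_j\,g$. Then $\|S\|_{W^{1,\infty}}\le C$, and $\Ric[S]\ge ch^{2\alpha-1}$ by \eqref{signal}. On the other hand, \eqref{size} gives
\[
\Big|\int\langle\Ric_t,S\rangle\,d\mu\Big|\le Ch\,\e^{2\alpha-2}=C(h/\e)^{2-2\alpha}h^{2\alpha-1}.
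\]
Choose $h$ comparable to a sufficiently small constant times $\e$. The left side of \eqref{mainineq} is then at least $ct^{\alpha-1/2}$.
\end{proof}

\subsection{The total scalar curvature}

\begin{proof}[Proof of Theorem \ref{impossible}]
The graph of $su$ has the metric $d\varrho^2+r(\varrho)^2g_{S^{d-1}}$, where $r'=(1+s^2u'(r)^2)^{-1/2}$. Its scalar curvature is
\[
-2(d-1)\frac{r''}{r}+(d-1)(d-2)\frac{1-r'^2}{r^2}.
\]
Write $r''=(r'-1)'$ and integrate by parts. The total scalar curvature of the graph is
\[
(d-1)(d-2)|S^{d-1}|\int(1-r')^2r^{d-3}\,d\varrho=\kappa s^4+O(s^6),
\]
with $\kappa>0$ because $d\ge3$. For $i\in\{1,2\}$, the graph of the bump $h^{3/2}u(z/(ih))$ is the dilation by $ih$ of the graph with $s=h^{1/2}/i$. It thus has total scalar curvature
\begin{equation}\label{onebump}
(ih)^d\big(\kappa\,i^{-6}+O(h)\big).
\end{equation}

Fix $n$, and divide the unit cube into $k^d$ cubes $Q_j$ of side $1/k$. Let $\zeta_j$ be independent and uniform in $[0,1]^d$. Define a random manifold $\Sigma^{(i)}\in\M_{1/2}$ as follows. In each $Q_j$, place a copy of the $i$-th bump at every point of $ih(\mathbb Z^d+\zeta_j)$ for which its support is contained in $Q_j$. There are $(ih)^{-d}(1+O(kh))$ bumps, with disjoint supports. By \eqref{onebump},
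\begin{equation}\label{gap}
\Scal_{\Sigma^{(i)}}[1]=\Scal_{\Sigma_0}[1]+\kappa\,i^{-6}+O(kh).
\end{equation}

Let $P_i$ be the law of an $n$-point sample from $\Sigma^{(i)}$, averaged over the shifts. The area element of the graph is $1+O(h)$. So, up to $Cnh$ in total variation, $P_i$ is obtained by sampling $\Sigma_0$ uniformly and lifting the points to the graph. Outside an event of probability $n^2k^{-d}+Cnkh$, the points that fall in the unit cube lie in different $Q_j$, at distance at least $h$ from their boundaries. Given such points, the heights are independent. For both values of $i$, each height has the law of $h^{3/2}u(\zeta)$, with $\zeta$ uniform in $[-\frac12,\frac12]^d$.

Choose $k$ large and then $h$ small. Then $P_1$ and $P_2$ are within $1/3$ in total variation. By \eqref{gap}, the total scalar curvatures for $i=1$ and $i=2$ lie in two intervals at distance more than $\kappa/2$. An estimate with error less than $\kappa/4$ therefore identifies $i$. So the two probabilities of an error at least $\kappa/4$ add up to at least $2/3$. For some $i$ and some choice of shifts, this probability is at least $1/3$.
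\end{proof}

\appendix

\section{Harmonic coordinates}\label{appA}

In the graph chart $\Phi_p$, a function is harmonic if it is a weak solution of $\dv(aDf)=0$, where $a=\sqrt{\det g}\,g^{-1}$. By \eqref{quadratic},
\begin{equation}\label{coeff}
\sup_{B_r}|a-I|+r^\alpha[a]_{\alpha,B_r}\le Cr^{2\alpha}=Cr^{1+\beta}.
\end{equation}
The next lemma is an instance of the pointwise method of Campanato and Caffarelli (see \cite{Ca}).

\begin{lemma}\label{schauder}
Let $f$ be harmonic in the chart $\Phi_p$ on a ball $B_{r_1}$ with $r_1\ge c$, and suppose $|Df|\le C$. There is a polynomial $Q$ of degree at most $2$ with $Q(0)=f(0)$, $|DQ(0)|+|D^2Q|\le C$, and
\[
|Df(z)-DQ(z)|\le C|z|^{1+\beta}\quad\text{on }B_{r_1/2}.
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_r$ be the root mean square over $B_r$. Let $E(r)$ be the minimum of $\|Df-DQ\|_r$ over Euclidean harmonic polynomials $Q$ of degree at most $2$, attained at $Q_r$. Let $f_r$ be the Euclidean harmonic function on $B_r$ with the boundary values of $f$. Testing both equations with $f-f_r$ gives $\|Df-Df_r\|_r\le Cr^{1+\beta}$. Now approximate $f_r-Q_r$ by its second Taylor polynomial. For $\tau\le1/2$, interior estimates give
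\[
E(\tau r)\le C\tau^2E(r)+C\tau^{-d/2}r^{1+\beta}.
\]
Since $1+\beta<2$, we may fix $\tau$ with $C\tau^2\le\frac12\tau^{1+\beta}$. Iteration gives $E(r)\le Cr^{1+\beta}$. Then $\|DQ_r-DQ_{r/2}\|_{r/2}\le Cr^{1+\beta}$. As $\beta>0$, the gradients $DQ_r$ converge along dyadic radii to the gradient of a harmonic polynomial $Q$, with bounded coefficients and $\|Df-DQ\|_r\le Cr^{1+\beta}$.

Finally, $\dv(aD(f-Q))=\dv((I-a)DQ)$. We rescale $B_r$ to the unit ball, and use \eqref{coeff}, the Poincar\'e inequality and the interior $C^{1,\alpha}$ estimate \cite[Theorems 8.17 and 8.32]{GT}. This gives $\sup_{B_{r/2}}|Df-DQ|\le Cr^{1+\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{harm}]
In a chart $\Phi_{p_0}$, solve $\dv(aD\xi^i)=0$ on $B_r$ with $\xi^i=z^i$ on the boundary. By \eqref{coeff} and \cite[Theorems 8.33 and 8.34]{GT}, $|D\xi-I|\le Cr^{2\alpha}\le1/2$ for a fixed small $r$. So $\xi$ is a bi-Lipschitz harmonic chart. We work at points $p\in\Phi_{p_0}(B_{r/2})$. At the end we restrict to a smaller coordinate ball around $\xi(p_0)$, and translate it to $B_{8\rho}$.

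Let $f,h$ be harmonic near $p$. By Lemma \ref{schauder} and \eqref{quadratic}, $\langle\nabla f,\nabla h\rangle\circ\Phi_p$ is an affine function of $z$, up to $O(|z|^{1+\beta})$. By the same lemma, $\xi\circ\Phi_p$ is an invertible affine function of $z$, up to $O(|z|^2)$. So $\langle\nabla f,\nabla h\rangle$ is an affine function of $\xi$, up to $O(|\xi-\xi(p)|^{1+\beta})$. This holds uniformly in $p$, which means that $\langle\nabla f,\nabla h\rangle$ is $C^{1,\beta}$ in the chart $\xi$. In particular $g^{ij}=\langle\nabla\xi^i,\nabla\xi^j\rangle$ is bounded in $C^{1,\beta}$. Moreover $\partial_if=g_{ij}\langle\nabla f,\nabla\xi^j\rangle$, so harmonic functions are $C^{2,\beta}$. This proves (1).

For (2), we may assume that $q$ is close to $p$ and that both lie in the chart. Let $Q_p$ be the quadratic map that Lemma \ref{schauder} associates with $\xi\circ\Phi_p$. Then $\Psi=\xi^{-1}\circ Q_p$ is a $C^{2,\beta}$ parametrization near $p$, and $d\Psi_0$ is the identity of $T_p\Sigma$. In the chart $\xi$, the maps $\Psi$ and $\Phi_p$ differ by $O(|z|^{2+\beta})$, and their derivatives differ by $O(|z|^{1+\beta})$. Hence
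\[
\Psi^*g=\Phi_p^*g+O(|z|^{1+\beta})=I+O(|z|^{1+\beta}).
\]
So the Christoffel symbols of $\Psi^*g$ vanish at $0$. Taylor's formula for $f\circ\Psi$ now gives (2), because $f\circ\Phi_p=f\circ\Psi+O(|z|^{2+\beta})$.
\end{proof}

\section{Proof of Lemma \ref{moments}}\label{appB}

\begin{proof}
Fix a small constant $r_0$. Both integrals are bounded, by \eqref{tails}. If $|o-p|>r_0/4$, then $\delta\wt o^4\ge c$ and there is nothing to prove. Otherwise the points outside $B_{r_0}(p)$ contribute $O(e^{-c/t})$.

Let $\hat\nu$ be the image of $\e^{-d}\nu|_{B_{r_0}(p)}$ under $y\mapsto\hat y$. Near $p$, the manifold $\Sigma$ is a graph of small slope. So $\hat\nu$ gives bounded mass to unit balls, and $\wt y\le C\wt o(1+|\hat y-\hat o|)$ on $\X\cap B_{r_0}(p)$. We have $|y-o|^2/t=|\hat y-\hat o|^2+|y^\perp-o^\perp|^2$. By \eqref{perp},
\[
0\le1-e^{-b|y^\perp-o^\perp|^2}\le C\e^{2\alpha}\wt o^4(1+|\hat y-\hat o|)^4 .
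\]
Up to $O(\delta\wt o^4)$, the left side in the lemma is therefore
\begin{equation}\label{projected}
\int P(z-\hat o)e^{-b|z-\hat o|^2}\,d\hat\nu(z).
\end{equation}

We claim that if $F$ is supported in $B_{1/4}(a)\subset T_p\Sigma$ and $|a|\le r_0/(2\e)$, then
\begin{equation}\label{offcenter}
\Big|\int F\,d\hat\nu-\int F\,dz\Big|\le C\delta(1+|a|)^2\|F\|_{C^{N+2}} .
\end{equation}
Let $q=\Phi_p(\e a)$. Only points $y\in\X\cap B_{2\e}(q)$ contribute. For these, $|\pi_q^\perp(y-q)|\le C\e^{1+\alpha}$. Also $\|\pi_p\pi_q^\perp\|\le C(\e|a|)^\alpha$. Hence
\[
\hat y=a+\pi_p\frac{\pi_q(y-q)}{\e}+O(\e^{2\alpha}|a|^\alpha).
\]
Apply (A2) at $q$ to the function $z\mapsto F(a+\pi_pz)$ on $T_q\Sigma$. By \eqref{quadratic}, the Jacobian of $\pi_p:T_q\Sigma\to T_p\Sigma$ is $1+O((\e|a|)^{2\alpha})$. This proves \eqref{offcenter}.

Now split the integrand in \eqref{projected} by a partition of unity subordinate to balls of radius $1/4$. The pieces with centers $|a|>r_0/(2\e)$ contribute $O(e^{-c/t})$, both for $\hat\nu$ and for Lebesgue measure. By \eqref{offcenter}, the errors from the other pieces add up to at most
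\[
C\delta\sum_a(1+|a|)^2e^{-c|a-\hat o|^2}\le C\delta\wt o^2 .\qedhere
\]
\end{proof}

\end{document}
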